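# Sharp Risk Bounds and Counterexamples for Benign Overfitting in Linear Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear network trained to fit noisy labels amplifies its initialization by a random factor that depends on the noise. Chatterji, Long and Bartlett bounded the resulting excess risk for balanced two-layer networks and left a gap between their upper and lower bounds. Under their assumptions, we derive a formula for this risk that holds for every target, every balanced initialization and every fixed depth. It gives a necessary and sufficient condition for benign overfitting, and it gives matching upper and lower bounds unless the noise is nearly two-valued.

That exception cannot be removed. We construct a problem on which the network has risk $O(1/n^2)$ although the minimum-norm interpolant has variance of order $1/n$. We also show that the assumption of independent features cannot be dropped. With uncorrelated sub-Gaussian features, the minimum-norm interpolant can keep its usual rate while networks with arbitrarily small initializations have arbitrarily large risk.

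## 1 Introduction

Models that fit noisy training labels exactly can still predict well [Zha+17, Bel+19]. This *benign overfitting* is best understood for the minimum $\ell_2$-norm interpolant in linear regression. Its risk has been bounded in terms of effective ranks [BLLT20, TB23], with a matching lower bound for every target under Gaussian design [LS22]. Sharp approximations are also known [Has+22, HX23, CM24, MS24].

A second body of work asks which interpolant a training algorithm selects [Sou+18, Gun+18]. Consider a linear network $x\mapsto W_L\cdots W_1x=\theta^\top x$ with $L\ge2$ layers, trained by gradient flow on the squared loss with data $X\in\mathbb R^{n\times p}$ and $\mathbf y\in\mathbb R^n$. The network is *balanced* if $W_{j+1}^\top W_{j+1}=W_jW_j^\top$ for all $j$. From a balanced initialization, the flow selects
$$
\hat\theta=\arg\min_{\theta:\,X\theta=\mathbf y}\ \frac{L}{L+1}\|\theta\|^{1+1/L}-w^\top\theta,\qquad w:=\frac{\theta(0)}{\|\theta(0)\|^{1-1/L}}. \tag{1}
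$$
This is due to Azulay et al. [Azu+21] for $L=2$. Shachaf, Brutzkus and Globerson [SBG21] proved it for all $L$, in the equivalent form (2) below, and used it to study fine-tuning with noiseless labels. See also [TGR24] on fine-tuning deep linear networks.

Chatterji, Long and Bartlett [CLB22] analyzed (1) with noisy labels and $L=2$. Their upper bound has three terms:

- a bias centered at a rescaled initialization $\psi$;
- the variance of the minimum-norm interpolant;
- a term $\Xi$ that accounts for randomness in the rescaling.

Their lower bound covers only initializations drawn from a symmetric distribution, which carry no information about the target. They point out the resulting gap and ask about greater depth. Chatterji and Long [CL23] later proved upper bounds for deep networks, with the same variance term. Together these papers suggest that a linear network pays the same price for noise as the minimum-norm interpolant, and that it overfits benignly whenever that interpolant does and the initialization is small.

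We determine how far these conclusions extend.

1. **The risk.** Theorem 3.1 gives a formula for the risk of (1), with no restriction on the size of the target or the initialization. It yields matching lower bounds (Corollary 3.2) and an exact condition for benign overfitting (Theorem 3.4).
2. **The variance term is not always a lower bound.** The formula involves the third and fourth moments of the noise. Within the hypotheses of [CLB22], a two-layer network can have risk smaller than the variance of the minimum-norm interpolant by a factor of order $n$ (Theorem 3.5).
3. **Independence is essential.** If the whitened features are uncorrelated rather than independent, and all other assumptions are kept, no bound like that of [CLB22] holds (Theorem 3.7). This includes unbalanced Gaussian initializations of any scale. For elliptical features we find the exact threshold (Proposition 3.8).

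The main difficulty is that $\hat\theta$ is nonlinear in the labels. Its amplification factor is a function of $\|\hat\theta\|$, so it is correlated with the error of the minimum-norm interpolant. Separate estimates of bias and variance do not detect this correlation. We instead approximate the whole error vector by an average of independent terms. The approximation rests on the algebraic identity (7), and on an estimate of $\operatorname{Tr}((XX^\top)^{-1})$ that refines the one in [CLB22].

Section 2 gives the setting and Section 3 states the results. Section 4 proves the risk formula, and Section 5 derives its consequences. Sections 6 and 7 contain the counterexamples, and Section 8 discusses what remains open.

## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and Frobenius norms, $\|\cdot\|_{op}$ for the operator norm, and $\|v\|_K^2=v^\top Kv$. The standard basis vectors are $e_1,e_2,\dots$. Let
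$$
A=XX^\top,\qquad X^+=X^\top A^{-1},\qquad P=X^+X,\qquad Q=I-P,\qquad \hat\theta_{\rm OLS}=X^+\mathbf y .
$$
Constants $c,c_0,c_1,\dots$, and those hidden in $\lesssim$ and $\asymp$, may depend on $L$ and on the parameters $\sigma_x,\sigma_y$ below. They do not depend on $n,p,\Sigma,\sigma,\theta^\star$ or $\theta(0)$.

### 2.2 The setting

Let $p>n$ and $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_p)$, with $\lambda_1\ge\dots\ge\lambda_p>0$. The matrix $Z=X\Sigma^{-1/2}$ has rows $u_i^\top$ and columns $z_j$. We use the assumptions of [CLB22], but list independence separately and allow any noise level $\sigma>0$.

- **(A.1)** The examples are i.i.d. copies of $(x,y)$, where $y=x^\top\theta^\star+\varepsilon$.
- **(A.2)** We have $x=\Sigma^{1/2}u$, where $\mathbb E u=0$, $\mathbb E uu^\top=I$, and $\mathbb E e^{v^\top u}\le e^{\sigma_x^2\|v\|^2/2}$ for all $v$.
- **(A.3)** The coordinates of $u$ are independent.
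- **(A.4)** For every unit vector $v\in\mathbb R^n$, each coordinate of $Z^\top v$ has density bounded by a constant.
- **(A.5)** We have $\mathbb E[\varepsilon^2\mid x]=\sigma^2$ and $\mathbb E[e^{t\varepsilon}\mid x]\le e^{\sigma_y^2\sigma^2t^2/2}$ for all $t$. In particular, $\mathbb E[\varepsilon\mid x]=0$.

By (A.3) and (A.4), $X$ has rank $n$ almost surely. The noise vector is $\boldsymbol\varepsilon=\mathbf y-X\theta^\star$, and the excess risk is $\mathsf{Risk}(\theta)=\|\theta-\theta^\star\|_\Sigma^2$.

We take (1) as the definition of $\hat\theta$, with $w=0$ when $\theta(0)=0$. Its optimality conditions read
$$
\hat\theta=X^+\mathbf y+\alpha Qw,\qquad \alpha:=\|\hat\theta\|^{1-1/L}. \tag{2}
$$
The program in [CLB22] omits the factor $L/(L+1)=2/3$. This amounts to replacing $\theta(0)$ by $4\theta(0)/9$, so our results cover that program too.

As in [Has+22, CM24], let the effective regularization $\kappa>0$ solve $\operatorname{Tr}\big(\Sigma(\Sigma+\kappa I)^{-1}\big)=n$. Put
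$$
H=\Sigma(\Sigma+\kappa I)^{-1}=\operatorname{diag}(h_j),\qquad G=I-H,\qquad M=G\Sigma G,\qquad V=\frac{\operatorname{Tr}(H^2)}{n}.
$$
Then $\operatorname{Tr}H=n$, $V\le1$, $\Sigma G=\kappa H$ and $M=\kappa HG$.

To compare with [CLB22], define
$$
s_j=\sum_{i>j}\lambda_i,\qquad r_j=\frac{s_j}{\lambda_{j+1}},\qquad R_j=\frac{s_j^2}{\sum_{i>j}\lambda_i^2},\qquad k=\min\{j\ge0:r_j\ge bn\},
$$
where $b\ge2$ is a constant. The following standard comparison is proved in Appendix A.

**Lemma 2.1.** *If $k\le n/2$, then $s_k/(2n)\le\kappa\le2s_k/n$ and $V\le k/n+4n/R_k$. Moreover, up to factors depending only on $b$,*
$$
V\asymp\frac kn+\frac n{R_k},\qquad \|v\|_M^2\asymp\Big(\frac{s_k}n\Big)^2\sum_{j\le k}\frac{v_j^2}{\lambda_j}+\sum_{j>k}\lambda_jv_j^2 .
$$

We next define a deterministic counterpart of $\alpha$.

**Definition 2.2.** Let $q=2L/(L-1)\in(2,4]$, and let $\bar\alpha$ be the unique positive root of
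$$
\bar\alpha^{\,q}=\sigma^2/\kappa+\|\theta^\star\|_H^2+\bar\alpha^2\|w\|_G^2 . \tag{3}
$$
Set
$$
\psi=\bar\alpha w,\qquad m=M^{1/2}\theta^\star,\qquad \gamma=\frac1{\kappa\,(q\bar\alpha^{\,q}-2\|\psi\|_G^2)} .
$$

The root is unique because, after division by $\bar\alpha^2$, the left side of (3) increases and the right side decreases. Every $\psi\in\mathbb R^p$ arises from some initialization: put $\|\psi\|_G^2$ in place of the last term of (3), and take $w=\psi/\bar\alpha$. For $L=2$, keeping only the term $\sigma^2/\kappa$ and replacing $\kappa$ by $s_k/n$ gives the vector $\psi$ of [CLB22], up to the normalization noted above.

## 3 Main results

Define
$$
\mathsf{Bias}=\|\theta^\star-\psi\|_M^2,\qquad \mathsf{Variance}=\sigma^2V,\qquad \Xi=\frac{\gamma^2\sigma^2\|m\|^2(\sigma^2+\|m\|^2)}{n},
$$
and let $\mathcal E$ be their sum. To an example $(u,\varepsilon)$ we associate the mean-zero vector
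$$
\phi=\varepsilon\,(H+2\gamma mm^\top)u+\gamma(\varepsilon^2-\sigma^2)\,m .
$$
Its value on the $i$th training example is $\phi_i$. Finally, let $\eta=\sqrt V+1/\sqrt n$.

**Theorem 3.1.** *Assume (A.1)–(A.5). There are constants $c_0,c_1,c_2>0$ such that the following holds if $\eta\le c_0$. There is an event $\Omega$, defined in terms of $X$ and $\Sigma$ only, with $\mathbb P(\Omega)\ge1-3e^{-c_1n}$, such that for every $\theta^\star$ and every $\theta(0)$,*
$$
\mathbb E\Big[\mathbf 1_\Omega\Big\|\Sigma^{1/2}(\hat\theta-\theta^\star)-M^{1/2}(\psi-\theta^\star)-\frac1n\sum_{i=1}^n\phi_i\Big\|^2\Big]\le c_2\eta^2\mathcal E \tag{4}
$$
*and*
$$
\Big|\,\mathbb E\big[\mathbf 1_\Omega\mathsf{Risk}(\hat\theta)\big]-\mathsf{Bias}-\frac{\mathbb E\|\phi\|^2}{n}\Big|\le c_2\eta\,\mathcal E. \tag{5}
$$

By Lemma 2.1, the hypothesis holds once $n$, $n/k$ and $b$ exceed suitable constants, which is the regime of [CLB22]. The proof also shows that $\Xi\lesssim\sigma^2/n$. In contrast with the third term in [CLB22], this bound does not involve $\lambda_1$ or $r_0$.

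The next result closes the gap between the upper and lower bounds.

**Corollary 3.2.** *Under the hypotheses of Theorem 3.1, $\mathbb E[\mathbf 1_\Omega\mathsf{Risk}(\hat\theta)]\lesssim\mathcal E$. Suppose also that the conditional covariance matrix of $(\varepsilon/\sigma,\varepsilon^2/\sigma^2)$ given $x$ is at least $\tau I$ almost surely, and that $\eta\le\tau/(2c_2)$. Then*
$$
\mathbb E[\mathbf 1_\Omega\mathsf{Risk}(\hat\theta)]\ge\frac\tau2\,(\mathsf{Bias}+\mathsf{Variance}+\Xi).
$$

Gaussian noise has $\tau=1$. The covariance matrix in question is singular exactly when $\varepsilon$ takes two values given $x$. For fixed $\tau>0$, formula (5) determines the risk up to a factor $1+O(\eta)$.

The formula is simplest for two layers and bounded parameters.

**Corollary 3.3.** *Let $L=2$, and let $\varepsilon\sim N(0,\sigma^2)$ be independent of $x$, with $\sigma$ fixed. Suppose that $\kappa,V\to0$ as $n\to\infty$, and that $\|\theta^\star\|$ and $\|\theta(0)\|$ stay bounded. Then $\bar\alpha=(1+o(1))(\sigma^2/\kappa)^{1/4}$ and*
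$$
\mathbb E[\mathbf 1_\Omega\mathsf{Risk}(\hat\theta)]=(1+o(1))\Big(\|\theta^\star-\psi\|_M^2+\sigma^2V+\frac{\|\theta^\star\|_M^2}{8n}\Big).
$$
*If the same initialization is used at noise levels $\sigma$ and $4\sigma$, then at one of them $\mathsf{Bias}\ge(\frac19-o(1))\|\theta^\star\|_M^2$.*

Taking $w=0$ shows that $\|\theta^\star\|_M^2$ is the bias of $\hat\theta_{\rm OLS}$. So even the best bounded initialization retains a fraction $1/(8n)$ of that bias.

This remainder can dominate the other two terms. Take $\psi=\theta^\star=e_1$, $\lambda_1=\kappa^3$, and a sufficiently long flat tail of eigenvalues. Then $V\sim\kappa^4/n$, while the remainder is asymptotic to $\kappa^3/(8n)$.

The last claim of the corollary concerns the recipe in [CLB22] for turning a guess of $\theta^\star$ into an initialization, which requires knowing $\sigma$. Without that knowledge, a bounded initialization fixed before seeing the data can only guarantee a constant-factor gain.

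Next we characterize benign overfitting, with no assumption on the spectrum.

**Theorem 3.4.** *Fix $L,\sigma,\sigma_x,\sigma_y$. Along any sequence of problems and balanced initializations that satisfy (A.1)–(A.5), with $n\to\infty$, we have $\mathsf{Risk}(\hat\theta)\to0$ in probability if and only if $V\to0$ and $\|\theta^\star-\psi\|_M\to0$.*

The condition on the noise in Corollary 3.2 is necessary, because the two parts of $\phi$ can cancel. For comparison, recall that a one-layer model started at $\theta_0$ converges to $X^+\mathbf y+Q\theta_0$.

**Theorem 3.5.** *Let $L=2$, $\sigma=1$ and $a\in(0,1]$, and let $n$ exceed an absolute constant. There are a distribution satisfying (A.1)–(A.5) with absolute constants, and a balanced initialization, such that*
$$
\mathbb E[\mathbf 1_\Omega\mathsf{Risk}(\hat\theta)]\le\frac{c\,a^6}{n^2},\qquad\text{while}\qquad \inf_{\theta_0\in\mathbb R^p}\mathbb E[\mathbf 1_\Omega\mathsf{Risk}(X^+\mathbf y+Q\theta_0)]\ge\frac{a^6}{8n}.
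$$
*In addition, $\|\theta^\star\|\le a$, $\|w\|\le a$, $s_0\le2an$ and $r_0\ge n/a^3$.*

For a small constant $a$, every hypothesis of the main theorem of [CLB22] holds, with $k=0$. Both [CLB22] and [CL23] describe the conditional variance of the network as equal to that of $\hat\theta_{\rm OLS}$. This is accurate for the term so named in their bounds. The actual conditional variance also includes the dependence of $\alpha$ on the noise, and here it is smaller by a factor of order $n$.

The example tunes both the initialization and the noise, and no choice of initialization gives the same gain with one layer. The mechanism is related to second-order least squares, which uses squared residuals to reduce variance under skewed noise [WL08].

**Remark 3.6.** Only one direction of variance can be cancelled. Let $F=\Sigma^{1/2}X^+$, and let $\Pi$ project onto the orthogonal complement of $\Sigma^{1/2}Qw$. By (2),
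$$
\mathsf{Risk}(\hat\theta)\ge\|\Pi F\boldsymbol\varepsilon-\Pi\Sigma^{1/2}Q\theta^\star\|^2. \tag{6}
$$
Hence $\mathbb E[\mathsf{Risk}(\hat\theta)\mid X]\ge\sigma^2(\|F\|^2-\|F\|_{op}^2)$, where $\sigma^2\|F\|^2$ is the conditional variance of $\hat\theta_{\rm OLS}$.

Finally, we remove (A.3) and keep the other assumptions.

**Theorem 3.7.** *Let $n$ exceed an absolute constant, $d=\lceil n^{4/3}\rceil$ and $p=2d+1$. There is a law for $u$, satisfying (A.2) and (A.4) with absolute constants, with the following property. For $\mu\in(0,1]$, let*
$$
\Sigma=\operatorname{diag}(1,\ I_d/d,\ \mu I_d/d),\qquad\theta^\star=e_1,
$$
*and let $\varepsilon\sim N(0,1)$ be independent of $u$. Use the same draws $(u_i,\varepsilon_i)$ for all $\mu$. There is an event $\Omega'$ of probability at least $0.99$ such that, as $\mu\to0$:*

*(a) On $\Omega'$, $\mathsf{Risk}(\hat\theta_{\rm OLS})$ tends to a limit that is at most $cn^{-1/3}$.*

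*(b) Fix $L\ge2$ and a balanced initialization for which coordinates $2,\dots,d+1$ of $\theta(0)$ are not all equal. Then $\mathsf{Risk}(\hat\theta)\to\infty$ almost surely on $\Omega'$.*

*(c) Fix $L\ge2$, any widths, any $W_2(0),\dots,W_L(0)$ and any $\nu>0$. Let $W_1(0)$ have i.i.d. $N(0,\nu^2)$ entries, independent of the data. For every $t$, the probability that $\Omega'$ holds and gradient flow converges to an interpolating network with risk at most $t$ tends to zero.*

For large $n$, this covariance has $k=1$, $s_k\asymp1$ and $R_k\asymp n^{4/3}$. With independent coordinates and small $\|w\|$, [CLB22] therefore gives risk $O(n^{-1/3})$ uniformly in $\mu$. The minimum-norm interpolant keeps this rate under the dependence in Theorem 3.7, and the network does not.

The two estimators can be separated even when the features are Gaussian up to a bounded scalar factor.

**Proposition 3.8.** *Let $u=\xi\tilde u$, where $\tilde u\sim N(0,I_p)$, $\varepsilon\sim N(0,1)$ and $\xi>0$ are independent. Suppose that $\xi$ has a fixed bounded distribution with $\mathbb E\xi^2=1$ and $\mathbb E\xi^{-1}<\infty$. Then all assumptions other than (A.3) hold. Fix $L\ge2$ and let $n\to\infty$.*

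*(a) If $\mathbb E\xi^{-2}<\infty$, then $\mathsf{Risk}(\hat\theta)\to0$ in probability whenever $\kappa,V\to0$ and $\|\theta^\star\|,\|\theta(0)\|$ stay bounded.*

*(b) If $\mathbb E\xi^{-2}=\infty$, there are covariances $\operatorname{diag}(1,\lambda,\dots,\lambda)$ with $\kappa,V\to0$ such that, for $\theta(0)=\theta^\star=e_1$, we have $\mathsf{Risk}(\hat\theta_{\rm OLS})\to0$ and $\mathsf{Risk}(\hat\theta)\to\infty$ in probability.*

## 4 Proof details

This section proves Theorem 3.1, and its hypotheses are in force throughout. Lemma 4.1 defines $\Omega$, and Lemma 4.2 approximates the linear maps in (2). Lemma 4.3 estimates the norm needed to fit the noise. Lemma 4.4 uses these results to linearize $\alpha$. We use four standard inequalities, (F1)–(F4), stated in Appendix B.

**A note about norms.** For a random scalar, vector or matrix $Y$, put $\|Y\|_r=(\mathbb E[\mathbf 1_\Omega\|Y\|^r])^{1/r}$. Each estimate below holds for every fixed $r\ge2$, with constants that may depend on $r$. We bound products by $\|YY'\|_r\le\|Y\|_{2r}\|Y'\|_{2r}$.

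### 4.1 The event $\Omega$

Let $J=\{j:h_j>1/2\}$, so that $|J|\le4nV$. Let $T=\sum_{j\notin J}\lambda_jz_jz_j^\top$, and note that $T\preceq A$.

**Lemma 4.1.** *For a suitable constant $c_3$, the event*
$$
\Omega=\{T\succeq(n\kappa/2)I\}\cap\{\Sigma\preceq2X^\top X/n+c_3\kappa I\}
$$
*has probability at least $1-3e^{-c_1n}$. On $\Omega$,*
$$
\|A^{-1}\|_{op}\le\frac2{n\kappa},\qquad\|\Sigma^{1/2}X^+\|_{op}\lesssim\frac1{\sqrt n},\qquad\|\Sigma^{1/2}Q\Sigma^{1/2}\|_{op}\lesssim\kappa .
$$

*Proof.* We have $\lambda_j\ge\kappa h_j$, and we may assume $\sqrt V\le1/2$. Thus $T\succeq\kappa\sum_{j:h_j\le\sqrt V}h_jz_jz_j^\top$. The weights $h_j$ in this sum total at least $n-\operatorname{Tr}(H^2)/\sqrt V=n(1-\sqrt V)$. By (F3), $T\succeq n\kappa(1-c\sqrt V)I$ with probability at least $1-2e^{-n}$. This gives the first event when $c_0$ is small.

Next let $K=\Sigma(\Sigma+c_3\kappa I)^{-1}$. For $j\notin J$ we have $\lambda_j\le2\kappa h_j$, so $\operatorname{Tr}K\le4nV+2n/c_3$. Choose $c_3$ large, then $c_1$ small, then $c_0$ small. By (F4) with $t=c_1n$, we have $\|K^{1/2}(I-Z^\top Z/n)K^{1/2}\|_{op}\le1/2$ with probability at least $1-e^{-c_1n}$. This implies $\Sigma-X^\top X/n\preceq(\Sigma+c_3\kappa I)/2$, which is the second event.

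On $\Omega$, the bound on $A^{-1}$ is immediate. The other two bounds follow from
$$
(X^+)^\top\Sigma X^+\preceq 2I/n+c_3\kappa A^{-1},\qquad Q\Sigma Q\preceq c_3\kappa I.\qquad\blacksquare
$$

### 4.2 Approximating the linear maps

**Lemma 4.2.** *Fix $v,v'\in\mathbb R^p$, and let $f=M^{1/2}v$ and $f'=M^{1/2}v'$. Then:*

*(a) $\|\Sigma^{1/2}Qv-f\|_r\lesssim\sqrt V\,\|f\|$.*

*(b) $\|\kappa A^{-1}Xv-Zf/n\|_r\lesssim\sqrt{V/n}\,\|f\|$.*

*(c) $\|\kappa\,v'^\top(P-H)v\|_r\lesssim\eta\,\|f\|\,\|f'\|$.*

*(d) $\|(\Sigma^{1/2}X^+-HZ^\top/n)\boldsymbol\varepsilon\|_r\lesssim\sigma V$.*

*Proof.* Put
$$
\Delta=f-Z^\top Zf/n,\qquad\rho=Z(f+H\Delta).
$$
We first show that $H\Delta$ and $\rho$ are small. Each coordinate of $\Delta$ is an average of $n$ independent centered variables with $L^r$ norm $O(\|f\|)$. By (F1), $\|\Delta_j\|_r\lesssim\|f\|/\sqrt n$, and therefore $\|H\Delta\|_r\lesssim\sqrt V\|f\|$.

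For $\rho$, let $\Delta^{(i)}=f-\frac1n\sum_{l\ne i}u_lu_l^\top f$. This vector is independent of $u_i$ and obeys the same bounds as $\Delta$. We have
$$
\rho_i=(u_i^\top f)\Big(1-\frac{u_i^\top Hu_i}n\Big)+u_i^\top H\Delta^{(i)}.
$$
Since $\operatorname{Tr}H=n$, the factor $1-u_i^\top Hu_i/n$ equals $\frac1n\sum_jh_j(1-u_{ij}^2)$. By (A.3) and (F1), its $L^r$ norm is $O(\sqrt{V/n})$. Conditioning on $\Delta^{(i)}$ shows that the last term has $L^r$ norm $O(\sqrt V\|f\|)$. Thus $\|\rho\|_r\lesssim\sqrt{nV}\|f\|$. These estimates do not use $\Omega$.

Now $f=\Sigma^{1/2}Gv$ and $\kappa Hv=\Sigma^{1/2}f$. It follows that
$$
v-\frac{X^\top Zf}{n\kappa}=v_1+\frac{\Sigma^{1/2}H\Delta}\kappa,\qquad\text{where}\quad v_1:=Gv+\frac{\Sigma^{1/2}G\Delta}\kappa. \tag{7}
$$
Here $\Sigma^{1/2}v_1=f+H\Delta$, so $Xv_1=\rho$. Applying $\Sigma^{1/2}Q$ and $\kappa A^{-1}X$ to (7) gives, respectively,
$$
\begin{aligned}
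\Sigma^{1/2}Qv-f&=H\Delta-\Sigma^{1/2}X^+\rho+\kappa^{-1}\Sigma^{1/2}Q\Sigma^{1/2}H\Delta,\\
\kappa A^{-1}Xv-Zf/n&=\kappa A^{-1}\rho+(\Sigma^{1/2}X^+)^\top H\Delta .
\end{aligned}
$$
Parts (a) and (b) now follow from Lemma 4.1.

For (c), use $\kappa v'=\kappa Gv'+\Sigma^{1/2}f'$ and $P-H=G-Q$ to write
$$
\kappa\,v'^\top(P-H)v=(Zf')^\top\big(\kappa A^{-1}Xv-Zf/n\big)-f'^\top\Delta+f'^\top\big(f-\Sigma^{1/2}Qv\big).
$$
By (F1), $\|Zf'\|_r\lesssim\sqrt n\|f'\|$ and $\|f'^\top\Delta\|_r\lesssim\|f\|\|f'\|/\sqrt n$. Together with (a) and (b), these prove (c).

For (d), apply (b) to $v=\Sigma^{1/2}e_j/\kappa$, for which $f=h_je_j$. It shows that row $j$ of $\Sigma^{1/2}X^+-HZ^\top/n$ has $\|\cdot\|_r$ norm $O(h_j\sqrt{V/n})$. The whole matrix therefore has $\|\cdot\|_r$ norm $O(V)$. Now apply (F2) conditionally on $X$. ∎

### 4.3 The norm needed to fit the noise

We follow [CLB22] in comparing $A^{-1}$ with $T^{-1}$. We then expand $T^{-1}$ to second order.

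**Lemma 4.3.** $\big\|\kappa\,\boldsymbol\varepsilon^\top A^{-1}\boldsymbol\varepsilon-\|\boldsymbol\varepsilon\|^2/n\big\|_r\lesssim\sigma^2\eta\sqrt V$.

*Proof.* Let $K=n\kappa A^{-1}-I$. The quantity to be bounded is $\boldsymbol\varepsilon^\top K\boldsymbol\varepsilon/n$. By (F2), it suffices to show that
$$
\|\operatorname{Tr}K\|_r+\|K\|_r\lesssim nV+\sqrt{nV}=n\eta\sqrt V. \tag{8}
$$
On $\Omega$, the matrix $n\kappa(T^{-1}-A^{-1})$ has eigenvalues in $[0,2]$ and rank at most $|J|\le4nV$. We may therefore replace $A$ by $T$ in (8).

Write $T/(n\kappa)=I+D=\frac1n\sum_{j\notin J}\omega_jz_jz_j^\top$, where $\omega_j=h_j/(1-h_j)\in[h_j,h_j+2h_j^2]$. Then
$$
\sum_{j\notin J}\omega_j=n+O(nV),\qquad\sum_{j\notin J}\omega_j^2\le4nV.
$$
Thus $\mathbb ED$ is a multiple of $I$ with coefficient $O(V)$. By (F1), each entry of $D-\mathbb ED$ has $L^r$ norm $O(\sqrt{V/n})$. Consequently,
$$
\|D\|_r\lesssim\sqrt{nV},\qquad\|\operatorname{Tr}D\|_r\lesssim nV+\sqrt{nV}.
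$$
On $\Omega$ we have $\|(I+D)^{-1}\|_{op}\le2$, and
$$
n\kappa T^{-1}-I=-D(I+D)^{-1}=-D+D(I+D)^{-1}D .
$$
This matrix has Frobenius norm at most $2\|D\|$. Its trace is at most $|\operatorname{Tr}D|+2\|D\|^2$ in absolute value. This proves (8). ∎

### 4.4 Linearizing the amplification factor

Set $\beta=\alpha/\bar\alpha$ and $g=M^{1/2}(\psi-\theta^\star)$, and define
$$
S^2=\kappa\bar\alpha^{\,q}=\sigma^2+\kappa\|\theta^\star\|_H^2+\kappa\|\psi\|_G^2,\qquad\zeta=\frac1n\sum_{i=1}^n\big(\varepsilon_i^2-\sigma^2+2\varepsilon_iu_i^\top m\big).
$$
Since $M\preceq\kappa H$ and $M\preceq\kappa G$, we have
$$
\sigma,\ \|m\|,\ \|\psi\|_M\le S,\qquad\|g\|\le2S,\qquad\frac1{qS^2}\le\gamma\le\frac1{(q-2)S^2}. \tag{9}
$$
These inequalities make our estimates uniform in $\theta^\star$ and $\theta(0)$. They also show that $\Xi\lesssim\sigma^2/n$. By (F1),
$$
\|\zeta\|_r\lesssim\sigma(\sigma+\|m\|)/\sqrt n,\qquad\text{so}\qquad\|m\|\,\|\gamma\zeta\|_r\lesssim\sqrt\Xi. \tag{10}
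$$

**Lemma 4.4.** *We have $\|\beta-1\|_r\lesssim\eta$ and $\|m\|\,\|\beta-1-\gamma\zeta\|_r\lesssim\eta\sqrt{\mathcal E}$.*

*Proof.* Define
$$
t=\frac{\kappa\|\psi\|_G^2}{S^2}\in[0,1],\qquad\hat t=\frac{\kappa\|Q\psi\|^2}{S^2},\qquad\delta=\frac{\kappa\|X^+\mathbf y\|^2}{S^2}+\hat t-1 .
$$

*Step 1: a deterministic inequality.* Taking squared norms in (2) gives $\alpha^q=\|X^+\mathbf y\|^2+\alpha^2\|Qw\|^2$. It follows that $\alpha^{q-2}\ge\|Qw\|^2$. (If $\alpha=0$, optimality in (1) forces $Qw=0$.) In terms of $\beta$, these facts say that $\beta^{q-2}\ge\hat t$ and
$$
\delta=\beta^q-1-(\beta^2-1)\hat t=(\beta^{q-2}-1)+(\beta^2-1)(\beta^{q-2}-\hat t).
$$
The last two terms cannot have opposite signs, so $|\beta^{q-2}-1|\le|\delta|$.

If $|\delta|\le1/2$, this gives $|\beta-1|\lesssim|\delta|$. Taylor expansion of the first expression for $\delta$ then gives
$$
\delta=(q-2t)(\beta-1)+O\big(\delta^2+|\delta|\,|\hat t-t|\big).
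$$
If $|\delta|>1/2$, then $\beta\le(1+|\delta|)^{(L-1)/2}\lesssim|\delta|^L$. Since $1/(q-2t)=\gamma S^2$, in both cases
$$
|\beta-1-\gamma S^2\delta|\lesssim|\delta|\big(|\delta|+|\delta|^{L-1}+|\hat t-t|\big). \tag{11}
$$

*Step 2: moment bounds.* Substituting $X^+\mathbf y=P\theta^\star+X^+\boldsymbol\varepsilon$ into the definition of $\delta$ yields
$$
\begin{aligned}
S^2\delta-\zeta={}&\Big(\kappa\boldsymbol\varepsilon^\top A^{-1}\boldsymbol\varepsilon-\frac{\|\boldsymbol\varepsilon\|^2}n\Big)+2\boldsymbol\varepsilon^\top\Big(\kappa A^{-1}X\theta^\star-\frac{Zm}n\Big)\\
&+\kappa(\theta^\star+\psi)^\top(P-H)(\theta^\star-\psi).
\end{aligned}
$$
We bound the first term by Lemma 4.3, the second by Lemma 4.2(b) and (F2), and the third by Lemma 4.2(c). With (9), this gives
$$
\|S^2\delta-\zeta\|_r\lesssim\sigma^2\eta\sqrt V+\sigma\|m\|\sqrt{V/n}+\eta S\|g\|\lesssim\eta S\big(\sigma\sqrt V+\|g\|\big). \tag{12}
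$$
Combining (9), (10) and (12), we obtain
$$
\|\delta\|_r\lesssim\eta,\qquad\|m\|\,\|\delta\|_r\lesssim\sqrt{\mathcal E},\qquad\|m\|\,\|\gamma S^2\delta-\gamma\zeta\|_r\lesssim\eta\sqrt{\mathcal E}.
$$
Also, Lemma 4.2(c) gives $\|\hat t-t\|_r\lesssim\eta\|\psi\|_M^2/S^2\le\eta$. Inserting these four bounds into (11) proves both claims. ∎

### 4.5 Proof of Theorem 3.1

Let
$$
\mathbf e=\Sigma^{1/2}(\hat\theta-\theta^\star),\qquad\mathbf e_0=g+\frac1n\sum_i\phi_i=g+\frac{HZ^\top\boldsymbol\varepsilon}n+\gamma\zeta m .
$$
By (2), $\hat\theta-\theta^\star=\beta Q(\psi-\theta^\star)+X^+\boldsymbol\varepsilon+(\beta-1)Q\theta^\star$. Therefore
$$
\begin{aligned}
\mathbf e-\mathbf e_0={}&(\beta-1)g+\beta\big(\Sigma^{1/2}Q(\psi-\theta^\star)-g\big)+\big(\Sigma^{1/2}X^+-HZ^\top/n\big)\boldsymbol\varepsilon\\
&+(\beta-1)\big(\Sigma^{1/2}Q\theta^\star-m\big)+(\beta-1-\gamma\zeta)m .
\end{aligned}
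$$
Lemma 4.4 and (10) imply $\|m\|\,\|\beta-1\|_r\lesssim\sqrt{\mathcal E}$. By Lemmas 4.2 and 4.4, the five terms have $\|\cdot\|_2$ norms bounded by constant multiples of
$$
\eta\|g\|,\qquad\sqrt V\|g\|,\qquad\sigma V,\qquad\sqrt{V\mathcal E},\qquad\eta\sqrt{\mathcal E}.
$$
Each of these is at most $\eta\sqrt{\mathcal E}$, which proves (4).

The $\phi_i$ are independent and centered, so $\mathbb E\|\mathbf e_0\|^2=\mathsf{Bias}+\mathbb E\|\phi\|^2/n$. The bound (10) does not use $\Omega$. Combining it with (F1) for the coordinates of $HZ^\top\boldsymbol\varepsilon/n$ gives $\mathbb E\|\mathbf e_0\|^4\lesssim\mathcal E^2$. By Cauchy–Schwarz,
$$
\mathbb E[\mathbf 1_{\Omega^c}\|\mathbf e_0\|^2]\lesssim e^{-c_1n/2}\mathcal E\lesssim\eta\mathcal E,\qquad\big|\mathbb E[\mathbf 1_\Omega(\|\mathbf e\|^2-\|\mathbf e_0\|^2)]\big|\lesssim\eta\mathcal E .
$$
Since $\mathsf{Risk}(\hat\theta)=\|\mathbf e\|^2$, this proves (5). ∎

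## 5 Proofs of the corollaries and Theorem 3.4

*Proof of Corollary 3.2.* Let $K=H+2\gamma mm^\top$. Coordinate $j$ of $\phi$ is
$$
\sigma(Ku)_j\cdot\frac\varepsilon\sigma+\gamma\sigma^2m_j\Big(\frac{\varepsilon^2}{\sigma^2}-1\Big).
$$
Conditioning on $x$ and summing over $j$ gives
$$
\tau\big(\sigma^2\|K\|^2+\gamma^2\sigma^4\|m\|^2\big)\le\mathbb E\|\phi\|^2\lesssim\sigma^2\|K\|^2+\gamma^2\sigma^4\|m\|^2 .
$$
The upper bound needs only (A.5). Since $m^\top Hm\ge0$, the quantity $\|K\|^2$ lies between $nV+4\gamma^2\|m\|^4$ and twice that value. Thus
$$
\tau(\mathsf{Variance}+\Xi)\le\mathbb E\|\phi\|^2/n\lesssim\mathsf{Variance}+\Xi .
$$
Both claims follow from (5), as $\tau\le1$. ∎

*Proof of Corollary 3.3.* Equation (3) gives $\kappa\bar\alpha^4\to\sigma^2$. Hence $\kappa\|\psi\|^2\to0$ and $\gamma\to1/(4\sigma^2)$. Also $\|m\|^2\le\kappa\|\theta^\star\|^2\to0$.

For Gaussian noise, $\mathbb E\|\phi\|^2=\sigma^2\|K\|^2+2\gamma^2\sigma^4\|m\|^2$, and
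$$
\|K\|^2=nV+O\big(\|m\|^2\sqrt{nV}+\|m\|^4\big)=nV+o\big(nV+\|m\|^2\big).
$$
The risk formula follows from (5).

Replacing $\sigma$ by $4\sigma$ replaces $\psi$ by $t\psi$, where $t\to2$. Since $(t-1)\theta^\star=t(\theta^\star-\psi)-(\theta^\star-t\psi)$, one of $\|\theta^\star-\psi\|_M$ and $\|\theta^\star-t\psi\|_M$ is at least $\frac{t-1}{t+1}\|\theta^\star\|_M$. ∎

For Theorem 3.4 we also need a lower bound when $V$ is not small.

**Lemma 5.1.** *Under (A.1)–(A.5), for every $\Sigma$, $\theta^\star$ and $\theta(0)$, we have $\mathsf{Risk}(\hat\theta)\gtrsim\sigma^2V^2$ with probability at least $1-c/(nV)$.*

*Proof.* We may assume that $nV$ is large. By (F3), $ZH^2Z^\top\preceq ZHZ^\top\preceq c_4nI$ with probability at least $1-2e^{-n}$. The trace of $ZH^2Z^\top$ has mean $n^2V$ and variance $O(n^2V)$. It therefore exceeds $n^2V/2$ with probability $1-O(1/(n^2V))$. On these events, $ZH^2Z^\top$ has $\ell\ge nV/(4c_4)$ eigenvalues that are at least $nV/4$.

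Let $v$ lie in the span of the corresponding eigenvectors, and put $\theta=X^\top v$. Using $\Sigma\succeq\kappa H$ and $\Sigma G=\kappa H$, we get
$$
\|\theta\|_H^2\ge\kappa nV\|v\|^2/4,\qquad\|\theta\|_G^2\le c_4\kappa n\|v\|^2 .
$$
Hence $\kappa\|\theta\|^2\lesssim\kappa\|\theta\|_H^2/V\le\|\theta\|_\Sigma^2/V$. Since $X=ZH^{1/2}(\Sigma+\kappa I)^{1/2}$,
$$
\|X\theta\|^2\le c_4n\big(\|\theta\|_\Sigma^2+\kappa\|\theta\|^2\big)\lesssim n\|\theta\|_\Sigma^2/V .
$$
The matrix $F=\Sigma^{1/2}X^+$ maps $X\theta=Av$ to $\Sigma^{1/2}\theta$. So $F$ has $\ell$ singular values of size $\gtrsim\sqrt{V/n}$, and the matrix $\Pi F$ in (6) has at least $\ell-1$ of them.

By (6), $\mathsf{Risk}(\hat\theta)\gtrsim(V/n)\|U\boldsymbol\varepsilon-v_0\|^2$, where $U$ and $v_0$ are determined by $X$, and $U$ has $\ell-1$ orthonormal rows. Given $X$, this squared norm has mean $\sigma^2(\ell-1)+\|v_0\|^2$. By (F2), its variance is $O(\sigma^4\ell+\sigma^2\|v_0\|^2)$. Chebyshev's inequality shows that it exceeds half its mean with probability $1-O(1/\ell)$. ∎

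*Proof of Theorem 3.4.* By Lemma 5.1, $V\to0$ is necessary. Now suppose $V\to0$, so that $\eta\to0$. We have $\mathbb E\|\phi\|^2/n\lesssim\mathsf{Variance}+\Xi\lesssim\sigma^2\eta^2$. Therefore (4) gives
$$
\mathbb E\Big[\mathbf 1_\Omega\Big(\sqrt{\mathsf{Risk}(\hat\theta)}-\sqrt{\mathsf{Bias}}\Big)^2\Big]\lesssim\eta^2(\mathsf{Bias}+\sigma^2). \tag{13}
$$
Thus the risk tends to zero in probability exactly when $\mathsf{Bias}\to0$. ∎

## 6 Proof of Theorem 3.5

We place almost all of the variance in the first coordinate, and then choose the noise so that the first coordinate of $\phi$ vanishes.

**The features.** Let the coordinates of $u$ be independent and uniform on $[-\sqrt3,\sqrt3]$. Then (A.2) and (A.3) hold. Assumption (A.4) holds because a log-concave density on $\mathbb R$ with unit variance is bounded by one.

Put $h=a^3/(1+a^3)\le1/2$, and take $p\ge1+n^3/h^2$. Define
$$
h_1=h,\qquad h_j=\frac{n-h}{p-1}\quad(j\ge2),\qquad\lambda_j=\frac{a\,h_j}{1-h_j}.
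$$
Since $\sum_jh_j=n$, we have $\kappa=a$ and $H=\operatorname{diag}(h_j)$. Also $\lambda_1=a^4$ and $an\le s_0\le2an$, so $r_0\ge n/a^3$. Finally, $\sum_{j\ge2}h_j^2\le h^2/n$, and hence
$$
h^2/n\le V\le2h^2/n,\qquad\eta^2\lesssim1/n .
$$

**The target and the initialization.** Take $\theta^\star=ae_1$, and choose the initialization for which $\psi=\theta^\star$. Then $\bar\alpha^4=1/a+a^2\ge1$, so $\|w\|\le a$. Definition 2.2 gives $m=he_1$ and $1/\gamma=4(1+a^3)-2h$. With $t=4(1+a^3)\le8$, the first coordinate of $\phi$ is
$$
\varepsilon(h+2\gamma h^2)\,e_1^\top u+\gamma h(\varepsilon^2-1)=\gamma h\big(\varepsilon^2+t\,(e_1^\top u)\,\varepsilon-1\big). \tag{14}
$$

**The noise.** The polynomial $s^2+t(e_1^\top u)s-1$ has one positive root and one negative root, both of absolute value below $15$. Given $x$, let $\varepsilon$ have the unique mean-zero distribution on these two roots. Then
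$$
\mathbb E[\varepsilon^2\mid x]=1-t(e_1^\top u)\,\mathbb E[\varepsilon\mid x]=1 .
$$
Hoeffding's lemma now gives (A.5) with $\sigma=1$ and $\sigma_y=15$.

**The risks.** By construction, (14) is identically zero. The remaining coordinates give $\mathbb E\|\phi\|^2=\sum_{j\ge2}h_j^2\le h^2/n$. We also have $\mathsf{Bias}=0$ and $\mathcal E\lesssim h^2/n$. By (4),
$$
\mathbb E[\mathbf 1_\Omega\mathsf{Risk}(\hat\theta)]\le\frac{2\,\mathbb E\|\phi\|^2}n+2c_2\eta^2\mathcal E\lesssim\frac{h^2}{n^2}\le\frac{a^6}{n^2}.
$$

For one layer, $\mathbb E[\mathsf{Risk}(X^+\mathbf y+Q\theta_0)\mid X]\ge\|\Sigma^{1/2}X^+\|^2$ for every $\theta_0$. Applying (5) to the same design with $\theta^\star=\theta(0)=0$ gives
$$
\mathbb E\big[\mathbf 1_\Omega\|\Sigma^{1/2}X^+\|^2\big]\ge(1-c_2\eta)V\ge\frac{h^2}{2n}\ge\frac{a^6}{8n}.\qquad\blacksquare
$$

## 7 Proofs of Theorem 3.7 and Proposition 3.8

Both examples force every interpolant to have large norm, while the minimum-norm interpolant remains accurate. In a network, the large norm amplifies the initialization, as in (2).

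In both examples, $u$ is a centered Gaussian conditionally on a latent variable. Its conditional covariance is at most a constant times $I$, which gives the sub-Gaussian bound in (A.2). Let $s_{ij}$ be the conditional standard deviation of $u_{ij}$. For a unit vector $v$, the density of $(Z^\top v)_j$ is at most
$$
\mathbb E\Big(\sum_iv_i^2s_{ij}^2\Big)^{-1/2}\le\mathbb E\,s_{1j}^{-1}, \tag{15}
$$
by convexity. We use this to verify (A.4).

### 7.1 Proof of Theorem 3.7

Let $\pi=d^{-1/2}$, and let $\Pi_1$ be the projection onto the all-ones direction in $\mathbb R^d$. Take independent variables $u^0\sim N(0,1)$, $\tilde u,u''\sim N(0,I_d)$ and $B\sim\mathrm{Bernoulli}(1-\pi)$. Set
$$
u=(u^0,u',u''),\qquad u'=\Pi_1\tilde u+\frac B{\sqrt{1-\pi}}(I-\Pi_1)\tilde u .
$$
Then $\mathbb Euu^\top=I$, and the right side of (15) is at most $\pi\sqrt d+1=2$. Call an example *rare* if $B=0$.

**Part (a).** Rotate the middle block so that the all-ones direction becomes its first coordinate. Then $Z=(Y,Z',Z'')$, where $Y$ has two standard Gaussian columns and $Z'$ vanishes on the rare rows. Subscripts $0$ and $1$ denote the rare and non-rare rows, and $n_0$ is the number of rare rows.

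Binomial concentration and the standard bounds on singular values of Gaussian matrices show that, with probability tending to one as $n\to\infty$:

- $n_0\asymp n^{1/3}$ and $\|Y\|_{op}\lesssim\sqrt n$;
- the singular values of $Y_0$ are of order $\sqrt{n_0}$;
- the singular values of $Z_1'$, $Z_0''$ and $Z''$ are of order $\sqrt d$.

Write $\Sigma^{1/2}(\theta-\theta^\star)=(a,b',b'')$ in these coordinates. The risk is $\|a\|^2+\|b'\|^2+\|b''\|^2$. Interpolation is the constraint $Ya+Z'b'+Z''b''=\boldsymbol\varepsilon$, which does not involve $\mu$. Moreover,
$$
\|\theta\|^2=(1+a_1)^2+d\,a_2^2+d\|b'\|^2+d\|b''\|^2/\mu .
$$
As $\mu\to0$, the minimizer converges to the feasible point that minimizes $\|b''\|$ first and the remaining terms second.

Since $Z_1'$ has full row rank, only the rare rows constrain $(a,b'')$. With $N=(Z_0''Z_0''^\top)^{-1}$, the limit point is therefore
$$
a=(Y_0^\top NY_0)^{-1}Y_0^\top N\boldsymbol\varepsilon_0,\qquad b''=(Z_0'')^+(\boldsymbol\varepsilon_0-Y_0a),\qquad b'=(Z_1')^+(\boldsymbol\varepsilon_1-Y_1a-Z_1''b'').
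$$
The matrix $N$ has bounded condition number, so $\mathbb E[\|a\|^2\mid Z]\lesssim1/n_0$. Comparison with the choice $a=0$ gives $\|b''\|^2\lesssim\|\boldsymbol\varepsilon_0\|^2/d$. Finally,
$$
\|b'\|^2\lesssim\big(\|\boldsymbol\varepsilon\|^2+n\|a\|^2+d\|b''\|^2\big)/d .
$$
The limiting risk thus has conditional mean $O(1/n_0+n/d)=O(n^{-1/3})$. Markov's inequality gives an event $\Omega'$ on which (a) holds.

Since $n_0>2$, the minimal $b''$ is nonzero almost surely, and we include this condition in $\Omega'$. On $\Omega'$, every interpolant then satisfies
$$
\|\theta\|^2\ge d\|b''\|^2/\mu\to\infty. \tag{16}
$$

**Part (b).** Return to the original coordinates, and let $w'$ be the middle block of $w$. By assumption, $(I-\Pi_1)w'\ne0$. Since $n<d-1$, almost surely $w'$ lies outside the span of $u_1',\dots,u_n'$.

So there is a unit vector $v$, supported on the middle block and not depending on $\mu$, with $Xv=0$ and $v^\top w\ne0$. By (2) and (16),
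$$
\mathsf{Risk}(\hat\theta)\ge\frac{(v^\top\hat\theta)^2}d=\frac{\|\hat\theta\|^{2-2/L}(v^\top w)^2}d\to\infty .
$$

**Part (c).** Choose a unit vector $v$ in the middle block with $Xv=0$, as a function of $Z$ alone. Along the flow, $W_1v$ is constant. It also has no effect on the evolution of $W_1(I-vv^\top),W_2,\dots,W_L$.

Condition on the data and on $W_1(0)(I-vv^\top)$. This determines whether the flow converges to an interpolating network. If it does, it also determines the limit $\chi^\top$ of $W_L\cdots W_2$. The vector $W_1(0)v$ is still distributed as $N(0,\nu^2I)$. Hence the limiting predictor $\theta$ satisfies
$$
\mathsf{Risk}(\theta)\ge(v^\top\theta)^2/d,\qquad v^\top\theta=\chi^\top W_1(0)v\sim N(0,\nu^2\|\chi\|^2).
$$
By dominated convergence, it suffices to show that $\|\chi\|\to\infty$ on $\Omega'$, along values $\mu\to0$ at which the flow converges to an interpolating network.

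The differences $W_{j+1}^\top W_{j+1}-W_jW_j^\top$ are conserved by the flow [ACH18]. Taking traces shows that the limiting layers satisfy $\|W_j\|^2=\Lambda^2+O(1)$, where $\Lambda=\|W_L\|$. By (16), $\Lambda\to\infty$.

Every accumulation point of $(W_1,\dots,W_L)/\Lambda$ is therefore a balanced network whose layers have norm one. Its last layer is a row vector, so its layers have rank one with matching singular vectors. The product of its last $L-1$ layers thus has norm one. It follows that $\|\chi\|/\Lambda^{L-1}\to1$. ∎

### 7.2 Proof of Proposition 3.8

Assumption (A.4) follows from (15). Dividing example $i$ by $\xi_i$ does not change the set of interpolants, so it does not change $\hat\theta$. It leaves a Gaussian design with covariance $\Sigma$, and noise $\varepsilon_i'=\varepsilon_i/\xi_i$ that is independent of this design.

The law of a Gaussian design is invariant under rotations of $\mathbb R^n$. So, given $\boldsymbol\varepsilon'$, the law of $\hat\theta$ depends only on $\hat\sigma=\|\boldsymbol\varepsilon'\|/\sqrt n$. It equals the law obtained with independent noise uniform on $\{\pm\hat\sigma\}$.

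We may therefore apply (13) conditionally, since its constants do not depend on the noise level. When $V\to0$, this gives
$$
\sqrt{\mathsf{Risk}(\hat\theta)}=(1+o_{\mathbb P}(1))\sqrt{\mathsf{Bias}}+O_{\mathbb P}(\eta\hat\sigma), \tag{17}
$$
where $\mathsf{Bias}$ is computed with $\sigma=\hat\sigma$.

**Part (a).** Here $\hat\sigma^2\to\mathbb E\xi^{-2}<\infty$, so (3) gives $\bar\alpha=O_{\mathbb P}(\kappa^{-1/q})$. Hence
$$
\mathsf{Bias}\le\kappa\|\theta^\star-\psi\|^2=O_{\mathbb P}(\kappa^{1-2/q})=o_{\mathbb P}(1),
$$
and the claim follows from (17).

**Part (b).** Now $\mathbb E(\varepsilon_1')^2=\infty$, while $\mathbb E|\varepsilon_1'|<\infty$. Thus $\hat\sigma\to\infty$, and
$$
\frac{\hat\sigma^2}n\le\frac{\max_i|\varepsilon_i'|}n\cdot\frac{\sum_i|\varepsilon_i'|}n\to0,
$$
both almost surely. Choose a deterministic sequence $\kappa\to0$ slowly enough that $\kappa\sqrt{\hat\sigma}\to\infty$ in probability.

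Let $p=n^2+1$ and $\lambda_1=1$. Choose the common value $\lambda$ of the other eigenvalues so that $\operatorname{Tr}H=n$ at this $\kappa$. Then $h_j\le1/n$ for $j\ge2$, so $V\le2/n$ and $\eta\hat\sigma\to0$.

For $w=0$, we have $\sqrt{\mathsf{Bias}}=\kappa/(1+\kappa)\to0$. For $w=e_1$, we eventually have $\bar\alpha\ge(\hat\sigma^2/\kappa)^{1/q}\ge\sqrt{\hat\sigma}$. In that case $\sqrt{\mathsf{Bias}}=(\bar\alpha-1)\kappa/(1+\kappa)\to\infty$ in probability. Both claims follow from (17). ∎

## 8 Discussion

With independent coordinates and noise that is not nearly two-valued, the three-term form of the bound in [CLB22] is correct on every instance, once $\psi$ and $\Xi$ are defined as above.

Both kinds of counterexample come from the dependence of the network on the norm of its own solution. Small fluctuations of this norm can cancel one direction of variance. A very large norm can destroy benign overfitting, even when it does not harm the minimum-norm interpolant. An extension of [CLB22] to dependent features must therefore control $\|\hat\theta_{\rm OLS}\|$ as well as $\mathsf{Risk}(\hat\theta_{\rm OLS})$.

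Several questions remain. Our constants depend on $L$, so the formula does not cover depth that grows with $n$. When the leading term cancels, as in Theorem 3.5, the expansion gives only an upper bound, and the next term is unknown. Finally, the formula requires balance. An unbalanced network can move in several directions orthogonal to the data, and it would be interesting to know how many directions of variance it can cancel.

## Appendix A: Proof of Lemma 2.1

Since $\operatorname{Tr}H=n$, we have
$$
\frac{s_k}{\kappa+\lambda_{k+1}}\le n\le k+\frac{s_k}\kappa .
$$
Together with $\lambda_{k+1}\le s_k/(2n)$ and $k\le n/2$, this gives the bounds on $\kappa$.

For $j>k$, we have $\lambda_j\le\kappa$. So $h_j\le1/2$ and $\lambda_j/(2\kappa)\le h_j\le\lambda_j/\kappa$.

For $j\le k$, the inequality $r_{j-1}<bn$ gives $\lambda_j>s_k/(bn)\ge\kappa/(2b)$. So $1/(1+2b)\le h_j\le1$.

The remaining claims follow from $V=\frac1n\sum_jh_j^2$ and $M_{jj}=\kappa^2h_j^2/\lambda_j=\lambda_j(1-h_j)^2$. ∎

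## Appendix B: Concentration inequalities

Fix $r\ge2$. Constants in (F1) and (F2) may depend on $r$.

**(F1)** If $Y_i$ are independent and centered, then $\|\sum_iY_i\|_{L^r}\lesssim(\sum_i\|Y_i\|_{L^r}^2)^{1/2}$. This follows from the Marcinkiewicz–Zygmund and Minkowski inequalities. For any random vector $Y$, Minkowski's inequality also gives $(\mathbb E\|Y\|^r)^{1/r}\le(\sum_j\|Y_j\|_{L^r}^2)^{1/2}$.

**(F2)** Given $X$, the noise variables are independent and sub-Gaussian. Let $K$ be a matrix determined by $X$. Conditionally on $X$, the Hanson–Wright inequality [RV13] gives
$$
\|\boldsymbol\varepsilon^\top K\boldsymbol\varepsilon-\sigma^2\operatorname{Tr}K\|_{L^r}\lesssim\sigma^2\|K\|,\qquad(\mathbb E\|K\boldsymbol\varepsilon\|^r)^{1/r}\lesssim\sigma\|K\|,
$$
where $K$ is square in the first bound.

**(F3)** For fixed weights $\omega_j\ge0$, with probability at least $1-2e^{-n}$,
$$
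\Big\|\sum_j\omega_jz_jz_j^\top-\Big(\sum_j\omega_j\Big)I\Big\|_{op}\lesssim n\max_j\omega_j+\Big(n\sum_j\omega_j^2\Big)^{1/2}.
$$
See [BLLT20] and [CLB22, Appendix B.1].

**(F4)** For a fixed matrix $0\preceq K\preceq I$ and $t\ge1$, with probability at least $1-e^{-t}$,
$$
\|K^{1/2}(Z^\top Z/n-I)K^{1/2}\|_{op}\lesssim\sqrt{\frac{\operatorname{Tr}K+t}n}+\frac{\operatorname{Tr}K+t}n .
$$
This follows from [KL17, Theorem 9].

## References

[ACH18] S. Arora, N. Cohen, E. Hazan. On the optimization of deep networks: implicit acceleration by overparameterization. *ICML*, 2018.

[Azu+21] S. Azulay, E. Moroshko, M. S. Nacson, B. Woodworth, N. Srebro, A. Globerson, D. Soudry. On the implicit bias of initialization shape: beyond infinitesimal mirror descent. *ICML*, 2021.

[Bel+19] M. Belkin, D. Hsu, S. Ma, S. Mandal. Reconciling modern machine-learning practice and the classical bias–variance trade-off. *PNAS*, 2019.

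[BLLT20] P. L. Bartlett, P. M. Long, G. Lugosi, A. Tsigler. Benign overfitting in linear regression. *PNAS*, 2020.

[CL23] N. S. Chatterji, P. M. Long. Deep linear networks can benignly overfit when shallow ones do. *JMLR*, 2023. arXiv:2209.09315.

[CLB22] N. S. Chatterji, P. M. Long, P. L. Bartlett. The interplay between implicit bias and benign overfitting in two-layer linear networks. *JMLR*, 2022. arXiv:2108.11489.

[CM24] C. Cheng, A. Montanari. Dimension free ridge regression. *Annals of Statistics*, 2024. arXiv:2210.08571.

[Gun+18] S. Gunasekar, J. Lee, D. Soudry, N. Srebro. Characterizing implicit bias in terms of optimization geometry. *ICML*, 2018.

[Has+22] T. Hastie, A. Montanari, S. Rosset, R. J. Tibshirani. Surprises in high-dimensional ridgeless least squares interpolation. *Annals of Statistics*, 2022.

[HX23] Q. Han, X. Xu. The distribution of ridgeless least squares interpolators. arXiv:2307.02044.

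[KL17] V. Koltchinskii, K. Lounici. Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli*, 2017.

[LS22] G. Lecué, Z. Shang. A geometrical viewpoint on the benign overfitting property of the minimum $\ell_2$-norm interpolant estimator and its universality. arXiv:2203.05873.

[MS24] T. Misiakiewicz, B. Saeed. A non-asymptotic theory of kernel ridge regression: deterministic equivalents, test error, and GCV estimator. arXiv:2403.08938.

[RV13] M. Rudelson, R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability*, 2013.

[SBG21] G. Shachaf, A. Brutzkus, A. Globerson. A theoretical analysis of fine-tuning with linear teachers. *NeurIPS*, 2021. arXiv:2107.01641.

[Sou+18] D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, N. Srebro. The implicit bias of gradient descent on separable data. *JMLR*, 2018.

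[TB23] A. Tsigler, P. L. Bartlett. Benign overfitting in ridge regression. *JMLR*, 2023.

[TGR24] J. Tahir, S. Ganguli, G. M. Rotskoff. Features are fate: a theory of transfer learning in high-dimensional regression. arXiv:2410.08194.

[WL08] L. Wang, A. Leblanc. Second-order nonlinear least squares estimation. *Annals of the Institute of Statistical Mathematics*, 2008.

[Zha+17] C. Zhang, S. Bengio, M. Hardt, B. Recht, O. Vinyals. Understanding deep learning requires rethinking generalization. *ICLR*, 2017.
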